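# On the Decidability of Containment of Certain Answers and of the Existence of Rewritings in the Presence of ACs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a query and the views are conjunctive queries with arithmetic comparisons (CQACs), the certain answers are computed by a union of rewritings that may be infinite and coNP-hard to evaluate. We study what can nevertheless be decided about this union, over the rationals, under the open world assumption and without dependencies. The main problem is whether the certain answers of one query are always among those of another. Fix the comparisons between variables in the containing query, assuming that they are consistent and force no equality. We prove that a) if they form a closed star, $X\le Y_1,\dots,X\le Y_k$ or its mirror image with $k\ge0$, then the problem is 2NEXPTIME-complete, for arbitrary CQAC views and an arbitrary contained CQAC, and b) in every other case it is undecidable. We also prove that it is coNEXPTIME-complete to decide whether a CQAC has a contained rewriting that can return an answer, although the shortest one may have non-elementary size.

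## 1. Introduction

Containment of conjunctive queries with arithmetic comparisons is decidable and $\Pi_2^p$-complete [17, 19]. When the data can be accessed only through views, a user does not receive the answers of a query but its *certain answers*. The natural containment question is then whether every certain answer of $Q_2$ is a certain answer of $Q_1$, on every view instance. Millstein, Levy and Friedman introduced this problem as *relative containment* [20].

Afrati and Damigos [2] showed that, for CQAC queries and views, the certain answers are exactly what a maximally contained rewriting (MCR) computes, provided infinite unions of CQACs are allowed. So the question is whether one MCR is contained in another. For a class of queries with semi-interval comparisons, they express the MCR in Datalog with comparisons. Unless P = NP this is impossible in general, because certain answers can be coNP-hard in data complexity [1]. To our knowledge, no procedure was known that compares the MCR of an arbitrary CQAC with that of another query, or even tests whether it is empty.

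We obtain three main results. All assume rational values, the open world assumption and no dependencies.

**Containment of certain answers.** The problem is in 2NEXPTIME when the containing query is a finite union of *star queries* (Theorem 4.1). The contained query and the views are arbitrary CQACs. A star query may compare variables with constants, with head variables, and with variables of the same subgoal in any way. Its remaining comparisons must form a closed star. All semi-interval queries, and the RSI1+ queries of [2], are star queries. It follows that we can decide whether a given finite union of star rewritings is an MCR of an arbitrary CQAC.

**The boundary of decidability.** Fix any consistent conjunction of comparisons between variables that forces no equality, and let the containing query use it. The problem is 2NEXPTIME-complete if this conjunction is a closed star, and undecidable otherwise (Theorem 5.1). For instance, $X\le Y,\ X\le Z$ gives a decidable problem, while each of $X<Y$, $X\ne Y$ and $X\le Y\le Z$ gives an undecidable one.

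**Existence of rewritings.** For arbitrary CQAC queries and views, it is coNEXPTIME-complete to decide whether some contained rewriting can return an answer (Theorem 6.1). Without comparisons, such a rewriting never needs more subgoals than the query has [18]. With comparisons, the right bound is a tower of exponentials whose height is linear in the arity of the views. One view of arity five can force more than $10^{55000}$ subgoals.

Two intermediate results carry the upper bounds:

a) A Ramsey theorem for the ordered databases on which a union of star queries is false (Theorem 3.5).

b) A test showing that, when containment holds, the values hidden by the views can be ordered by one finite table that looks at two view facts at a time (Theorem 4.3).

Section 3 analyses the containing query, and Section 4 gives the test. Section 5 proves hardness and undecidability. Section 6 treats the existence of rewritings. Theorem 3.5 is proved in Appendix A.

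### 1.1. Related work

*Rewritings and certain answers:* Afrati, Li and Mitra [4] proved that the existence of an equivalent CQAC rewriting is decidable. They observed that their argument does not carry over to MCRs, and they constructed MCRs for special semi-interval queries. These constructions were extended in [2, 3]. Our test does not construct the MCR.

*Relative containment:* The results of [20] are obtained from maximally contained query plans and cover restricted uses of comparisons. Calvanese et al. [9] study several semantics of view-based containment.

*Containment with disjunction:* Containment of monadic disjunctive Datalog programs is decidable [10] and 2NEXPTIME-complete [8]. We use the lower bound of [8]. The closest work in method is that of Barsukov, Pinsker and Rydval [6]. They decide containment for guarded monotone SNP by using Ramsey theory to obtain a finite recolouring, building on [7], and our table follows that idea. Their result does not cover our problem: a view instance comes with a linear order, and a CQAC can compare hidden values that belong to unrelated facts.

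*Ramsey theory:* Replacing an arbitrary solution by one that depends only on order types goes back to Ramsey [23]; see also [16]. Appendix A uses the partite construction of Nešetřil and Rödl [21], iterated as by Hubička and Nešetřil [15] to make small sets tree-like. Our addition is to carry *thresholds* through the construction. They control comparisons between values that share no fact.

*Other work with order:* Amarilli et al. [5] obtain decidable query answering under guarded rules with linear orders by requiring order atoms to be covered by ordinary atoms. Our local comparisons are the analogous notion.

## 2. Preliminaries

Databases are finite sets of facts with values in $\mathbb Q$. An *arithmetic comparison* (AC) has the form $X\theta Y$, where $X$ is a variable, $Y$ is another variable or a constant, and $\theta\in\{<,\le,=,\ne,\ge,>\}$. It is *closed* if $\theta$ is $\le$ or $\ge$. It is *semi-interval* (SI) if $Y$ is a constant and $\theta$ is neither $=$ nor $\ne$.

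A CQAC $Q=Q_0+\beta$ has a head, a nonempty set $Q_0$ of relational subgoals, and a conjunction $\beta$ of ACs. Subgoals may contain constants, and every variable occurs in $Q_0$. A *match* in $D$ is an assignment that maps $Q_0$ into $D$ and satisfies $\beta$.

Let $K\subset\mathbb Q$ be finite. A *$K$-automorphism* is an increasing bijection of $\mathbb Q$ that fixes each element of $K$. We let it fix $\pm\infty$ as well. Two tuples have the same *order type* over $K$ if a $K$-automorphism maps one to the other. Every strictly increasing map on a finite superset of $K$ that fixes $K$ extends to a $K$-automorphism. Queries with constants in $K$ commute with $K$-automorphisms.

### 2.1. Answering queries using views

Let $\mathcal V$ be a finite set of CQAC views. A view instance $I$ is *consistent* if $I\subseteq\mathcal V(D)$ for some $D$. In that case
$$\mathrm{certain}(Q,I)=\bigcap\{Q(D): I\subseteq \mathcal V(D)\}.$$

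A *witness* of a view fact $v(\bar a)$ is an assignment to all variables of $v$ that maps the head to $\bar a$ and satisfies the ACs of $v$. We also regard it as a tuple. Choosing one witness for each fact of $I$ and instantiating the relational subgoals gives a database, which we call a *world* of $I$. Every $D$ with $I\subseteq\mathcal V(D)$ contains a world of $I$. So a tuple is certain if and only if it is an answer in every world.

A query $R$ over the view names is a *contained rewriting* of $Q$ if $R(I)\subseteq\mathrm{certain}(Q,I)$ for all consistent $I$. A CQAC rewriting is *productive* if it returns an answer on some consistent instance. The next lemma is the construction of [2, Section 6].

**Lemma 2.1.** *Every tuple in $\mathrm{certain}(Q,I)$ is returned on $I$ by a contained CQAC rewriting with $|I|$ relational subgoals. Conversely, a productive contained rewriting with $N$ relational subgoals yields a consistent instance with at most $N$ facts and a certain answer.*

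*Proof.* Let $K$ be the set of constants of $Q$ and $\mathcal V$. Certain answers commute with $K$-automorphisms. There are finitely many of them, so they use only values from $I$ and $K$. Replace the values outside $K$ by variables, in $I$ and in the answer, and add ACs describing their order type. This gives the rewriting. For the converse, take the image of a match. ∎

Thus a union of contained rewritings is an MCR exactly when it computes all certain answers on every consistent instance.

### 2.2. Containment of certain answers

**Definition 2.2.** For queries of the same arity, we write $Q_2\sqsubseteq_{\mathcal V}Q_1$ if $\mathrm{certain}(Q_2,I)\subseteq\mathrm{certain}(Q_1,I)$ for every consistent $I$. We call $Q_1$ the *containing* query and $Q_2$ the *contained* query.

**Example 2.3.** The following view shows the edges of a graph and hides the scores of its vertices.
$$\begin{aligned}
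v(X,Y)&\ \text{:-}\ e(X,Y),\ s(X,U),\ s(Y,W)\\
Q_2()&\ \text{:-}\ e(X,Y),\ s(X,U),\ s(Y,W),\ W\le U\\
Q_1()&\ \text{:-}\ e(X,Y),\ Y\le X
\end{aligned}$$
The query $Q_2$ is certain exactly when the view instance has a directed cycle. Every cycle has an edge with $Y\le X$. Hence $Q_2\sqsubseteq_{\mathcal V}Q_1$, although $Q_2$ is not contained in $Q_1$.

**Lemma 2.4.** *$Q_2\sqsubseteq_{\mathcal V}Q_1$ if and only if $\mathrm{certain}(Q_2,\mathcal V(D))\subseteq Q_1(D)$ for every database $D$.*

*Proof.* The condition is necessary because $\mathrm{certain}(Q_1,\mathcal V(D))\subseteq Q_1(D)$. If it holds and $I\subseteq\mathcal V(D)$, then
$$\mathrm{certain}(Q_2,I)\subseteq\mathrm{certain}(Q_2,\mathcal V(D))\subseteq Q_1(D).$$
Now intersect over all such $D$. ∎

### 2.3. The classes of queries

**Definition 2.5.** An AC of a query is *local* if all its nondistinguished variables occur together in some relational subgoal. Otherwise it is *remote*. A *closed star* with centre $X$ is a conjunction
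$$X\le Y_1,\dots,X\le Y_k\qquad\text{or}\qquad X\ge Y_1,\dots,X\ge Y_k,\qquad k\ge0.$$
A *star query* is a CQAC whose remote ACs form a closed star.

Both queries of Example 2.3 are star queries. The AC of $Q_1$ is local and that of $Q_2$ is remote.

For the upper bounds it suffices to consider Boolean queries. By invariance under automorphisms, we need to test only one answer tuple of each order type over the constants of the input. We substitute this tuple for the heads and discard the disjuncts that become contradictory. This produces exponentially many Boolean instances of polynomial size. Star queries remain star queries.

## 3. Analysing the containing query

In this section, in Subsection 4.1 and in Appendix A, we fix:

- a finite, possibly empty, union $Q_1$ of Boolean star queries;
- a finite union $Q_2$ of Boolean CQACs, and CQAC views $\mathcal V$;
- a nonempty finite set $K$ containing all their constants;
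- a number $n\ge3$ that bounds the arity of each view and the numbers of variables and subgoals in each disjunct.

Order types are over $K$. The set $\mathrm{adom}(D)$ consists of $K$ and the values in $D$. We call $D$ *$Q_1$-free* if $Q_1$ is false on $D$.

### 3.1. Thresholds

In each disjunct of $Q_1$, choose a *root* subgoal that contains the centre of the star. If there are no remote ACs, choose any subgoal. A *piece* is a set of non-root subgoals of one disjunct. A *match* of a piece maps its subgoals to facts and satisfies each local AC whose variables lie in one of these subgoals.

For each database $D$, fix $\varepsilon_D>0$ smaller than half the distance between any two elements of $\mathrm{adom}(D)$.

**Definition 3.1.** Let $P$ be a piece of a disjunct with star $X\le Y_1,\dots,X\le Y_k$. Let $\sigma$ be a partial assignment to the variables of that disjunct. The *threshold* of $(P,\sigma)$ in $D$ is
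$$t_D(P,\sigma)=\varepsilon_D+\max_{\nu}\ \min\{\nu(Y_i): Y_i\text{ occurs in }P\},$$
where $\nu$ ranges over the matches of $P$ in $D$ that agree with $\sigma$. Here $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. For a nonempty star in the other direction, exchange min and max, and subtract $\varepsilon_D$ instead of adding it.

Thus $\tau<t_D(P,\sigma)$ says that $P$ has a match agreeing with $\sigma$ in which $\tau<\nu(Y_i)+\varepsilon_D$ for all $Y_i$ in $P$. A single number tells us which values of the centre the piece can accept.

**Example 3.2.** Take the query $Q_2$ of Example 2.3 as the containing query, with centre $W$ and root $s(Y,W)$. Let $P=\{e(X,Y),s(X,U)\}$ and $\sigma(Y)=b$. The threshold lies just above the greatest score of a predecessor of $b$.

### 3.2. Types

**Definition 3.3.** Let $\bar a$ be a tuple over $\mathrm{adom}(D)$. Its *profile* $\mathrm{prof}_D(\bar a)$ consists of $\bar a$ followed by all thresholds $t_D(P,\sigma)$ in which each value of $\sigma$ is specified by a position of $\bar a$ or by a constant of $K$. The thresholds are listed in a fixed order of these specifications. The *type* of $\bar a$ in $D$ is the order type of its profile.

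Types do not depend on the choice of $\varepsilon_D$. They are preserved when a $K$-automorphism is applied to $D$ and $\bar a$.

A *selection* from a tuple is a tuple each of whose entries is specified by a position of the given tuple or by a constant of $K$.

**Lemma 3.4.**

(a) *The profile of a selection from $\bar a$ is a selection from the profile of $\bar a$, and the first specification determines the second. In particular, the type of $\bar a$ determines the types of its selections, including the empty tuple.*

(b) *There is a computable number $M$, at most exponential in the input size, with the following property. For every $D$ and every list of at most $n$ facts of $\mathcal V(D)$, there is $D'\subseteq D$ with at most $M$ facts such that the listed facts are in $\mathcal V(D')$, and the concatenation of their arguments has the same type in $D'$ as in $D$. If $Q_1$ is empty, then $M$ is polynomial.*

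*Proof.* Part (a) follows from the definition. For (b), keep one match of a view definition for each listed fact. For each pair $(P,\sigma)$ in the profile that has a match, also keep a match attaining the optimum. Then no optimum in the profile changes. Each piece has at most $(n^2+|K|+1)^n$ specifications of $\sigma$, and each disjunct has at most $2^n$ pieces. ∎

The next theorem is the main technical result. It is proved in Appendix A.

**Theorem 3.5.** *Let $B_1,\dots,B_s$ be $Q_1$-free databases in which the empty tuple has the same type. Let $r\ge n$ and $m\ge1$. There is a $Q_1$-free database $C$ such that, for every colouring of $\mathbb Q^r$ with $m$ colours, there are $K$-automorphisms $e_1,\dots,e_s$ satisfying the following:*

1. *$e_i(B_i)\subseteq C$ for every $i$.*
2. *For $\bar a\in\mathrm{adom}(B_i)^r$, the colour of $e_i(\bar a)$ depends only on the type of $\bar a$ in $B_i$, and not otherwise on $\bar a$ or $i$.*

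## 4. Testing containment of certain answers

This section proves the following theorem.

**Theorem 4.1.** *Given CQAC views $\mathcal V$, a finite union $Q_2$ of CQACs, and a finite union $Q_1$ of star queries, testing $Q_2\sqsubseteq_{\mathcal V}Q_1$ is in 2NEXPTIME.*

### 4.1. The test

Let $\mathcal B$ contain one representative, up to $K$-automorphisms, of each $Q_1$-free database with at most $M$ facts over the relations of the input.

**Definition 4.2.** A *refutation* chooses a witness $\omega_B(f)$ for every $B\in\mathcal B$ and $f\in\mathcal V(B)$, so that $Q_2$ is false in the resulting world of each $\mathcal V(B)$.

The refutation is *uniform* if, for facts $f=v(\bar a)$ and $f'=v'(\bar a')$ of $\mathcal V(B)$, the order type of the concatenation $\omega_B(f)\,\omega_B(f')$ depends only on $v$, $v'$ and the type of $\bar a\bar a'$ in $B$.

A uniform refutation therefore defines a finite table from triples $(v,v',\text{type})$ to order types.

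**Theorem 4.3.** *$Q_2\sqsubseteq_{\mathcal V}Q_1$ if and only if there is a uniform refutation.*

*Proof.* **"If" direction.** Let $D$ be $Q_1$-free. By Lemma 2.4, we must find a world of $\mathcal V(D)$ in which $Q_2$ is false.

Subsets of $D$ are $Q_1$-free. So, by Lemma 3.4, the table prescribes an order type $o(f,f')$ for any two facts of $\mathcal V(D)$, equal or not. Moreover:

> $(*)$ Any set of at most $n$ facts of $\mathcal V(D)$ has witnesses that realize all the prescribed order types and produce a database in which $Q_2$ is false.

Indeed, take $D'$ from Lemma 3.4(b), map it to its representative in $\mathcal B$, and pull back the witnesses chosen there.

Introduce a symbol $(f,Z)$ for every $f\in\mathcal V(D)$ and every variable $Z$ of its view. Compare $(f,Z)$ with $(f',Z')$ according to $o(f,f')$, and with the constants according to $o(f,f)$. This defines a total preorder on the symbols and $K$, because any three symbols involve at most three facts and $(*)$ applies. By $(*)$ again, the symbols for head variables compare with each other, and with $K$, exactly as their actual values do.

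Since $\mathbb Q$ is dense and has no endpoints, we can realize this preorder by rationals while keeping the head variables and constants at their actual values. This gives a witness for every fact, and hence a world of $\mathcal V(D)$.

A match of $Q_2$ in this world would use at most $n$ witnesses. Their concatenation has the same order type as that of the witnesses supplied by $(*)$, because an order type is determined by pairwise comparisons. So $Q_2$ would also have a match in the database of $(*)$, a contradiction.

**"Only-if" direction.** Group the databases of $\mathcal B$ by the type of the empty tuple. By Lemma 3.4(a), no type occurs in two groups. We may therefore treat one group $B_1,\dots,B_s$ at a time.

A colour will be a list that gives, for each pair of views, either an order type of two witnesses or a blank. The number $m$ of colours depends only on $\mathcal V$ and $K$. Obtain $C$ from Theorem 3.5 with this $m$ and $r=2n$. Since $C$ is $Q_1$-free, Lemma 2.4 gives witnesses $\omega(f)$, for $f\in\mathcal V(C)$, whose world makes $Q_2$ false.

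Colour $(c_1,\dots,c_r)$ as follows. For views $v,v'$ of arities $k,k'$, record the order type of
$$\omega(v(c_1,\dots,c_k))\ \omega(v'(c_{k+1},\dots,c_{k+k'}))$$
if both facts are in $\mathcal V(C)$, and a blank otherwise.

Let $e_1,\dots,e_s$ be given by Theorem 3.5. Each $e_i$ maps $\mathcal V(B_i)$ into $\mathcal V(C)$, so we can define
$$\omega_{B_i}(f)=e_i^{-1}\big(\omega(e_i(f))\big).$$
The resulting world is mapped by $e_i$ into the chosen world of $\mathcal V(C)$, so $Q_2$ is false in it. For uniformity, pad $\bar a\bar a'$ to length $r$ with a fixed constant of $K$. The type of $\bar a\bar a'$ determines the type of the padded tuple, and hence the colour of its image. This colour records the required order type. ∎

### 4.2. Proving the main theorem and the complexity

*Proof of Theorem 4.1.* Consider a Boolean instance. The family $\mathcal B$ consists of doubly exponentially many databases of exponential size. We can list them, with their view instances and the types of all pairs of view facts, in doubly exponential time.

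Each $\mathcal V(B)$ has exponentially many facts. Only the order of the witness values matters, so exponentially many candidate values in each interval of $\mathbb Q\setminus\mathrm{adom}(B)$, together with $\mathrm{adom}(B)$, suffice. We guess all witnesses and check Definition 4.2 in doubly exponential time. The procedure is correct by Theorem 4.3.

For non-Boolean queries, we run the exponentially many Boolean tests of Subsection 2.3. ∎

### 4.3. Testing whether a rewriting is an MCR

**Corollary 4.4.** *Given a CQAC $Q$, CQAC views $\mathcal V$, and a finite union $R$ of star queries over the view names, it is decidable whether $R$ is an MCR of $Q$.*

*Proof.* Whether $R$ is a contained rewriting is an ordinary containment test on its expansion. For maximality, add a subgoal $v^*(\bar X)$, over a new relation, to the definition of each view with head $v(\bar X)$. This changes neither the consistent instances nor the certain answers of $Q$. Let $R^*$ be $R$ with each $v$ replaced by $v^*$. Then $\mathrm{certain}(R^*,I)=R(I)$, so it remains to test $Q\sqsubseteq_{\mathcal V}R^*$. ∎

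## 5. The boundary of decidability

Let $\beta$ be a fixed consistent conjunction of ACs between variables that implies no equality between distinct variables. Implied equalities can always be removed first by identifying variables. Let $\mathrm{RC}(\beta)$ be the problem of testing $Q_2\sqsubseteq_{\mathcal V}Q_1$ for CQAC queries and views, where the ACs of $Q_1$ between two variables are exactly those of $\beta$.

**Theorem 5.1.**

(a) *If $\beta$ is a closed star, then $\mathrm{RC}(\beta)$ is 2NEXPTIME-complete. Hardness holds when the views have no ACs and $Q_2$ has only closed SI ACs.*

(b) *Otherwise $\mathrm{RC}(\beta)$ is undecidable. This holds for views with only closed SI ACs, and for one fixed query $Q_2$ with two relational subgoals and two closed SI ACs.*

### 5.1. Turning a union into one query

The next lemma uses the standard device of tagging facts to simulate disjunction (compare [11]). It also lets all disjuncts share one copy of the ACs.

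**Lemma 5.2.** *Let $\gamma(\bar Y)$ be a conjunction of ACs. For $j=1,\dots,s$, let $Q^j=Q^j_0+\gamma(\bar t^j)$ be Boolean, where $\bar t^j$ consists of constants and variables of $Q^j_0$. In polynomial time we can add subgoals over new relations to the views, without new variables or ACs, and construct a Boolean query $Q=Q_0+\gamma(\bar Y)$ that agrees with $\bigcup_jQ^j$ on every world.*

*Proof.* Replace each constant $c$ in $Q^j_0$ and $\bar t^j$ by a variable $Z_c$ with a subgoal $\mathit{is}_c(Z_c)$. Add $\mathit{is}_c(c)$ to every view, and rename the queries apart. Then add the following subgoals to each view:

- $p'(0,0,\dots,0)$ for every relation $p$ of the queries;
- $p'(1,\bar u)$ for every subgoal $p(\bar u)$ of the view;
- $\mathit{sel}(1,u,u)$ and $\mathit{sel}(0,0,u)$ for every argument $u$ of such a subgoal;
- $\mathit{one}(\bar b)$ for each of the $s$ unit vectors $\bar b\in\{0,1\}^s$.

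The query $Q$ has the subgoal $\mathit{one}(T_1,\dots,T_s)$, the subgoal $p'(T_j,\bar X)$ for each $p(\bar X)$ in $Q_0^j$, the subgoals $\mathit{sel}(T_j,t^j_i,Y_i)$ for all $i,j$, and the ACs $\gamma(\bar Y)$.

In a match of $Q$, some $T_j$ equals 1. Then $Q_0^j$ is matched and $\bar Y=\bar t^j$, so $Q^j$ holds. Conversely, extend a match of $Q^j$ by setting $T_j=1$, $\bar Y=\bar t^j$, and all other variables to 0. This is a match of $Q$. ∎

The added subgoals do not affect consistency, or the certain answers of queries over the old relations.

### 5.2. Proof of Theorem 5.1(a)

Membership follows from Theorem 4.1. For hardness we use the following result of Bourhis and Lutz [8, Theorem 3 and its proof]: containment of a Boolean monadic disjunctive Datalog program $\Pi$ in a Boolean conjunctive query $q$ is 2NEXPTIME-hard. Here $\Pi$ is true on a database if every model of its rules that extends the database contains the goal.

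For each extensional relation $p$, define a view with head $v_p(\bar X)$. Its body contains $p(\bar X)$ and, for every unary intensional predicate $A$ and every $X_i$, a subgoal $c_A(X_i,Z_{A,i})$. Nullary predicates other than the goal are treated in the same way, without the first argument. View instances correspond to extensional databases $J$, and $q$ is certain exactly when it holds in $J$.

For each rule, form a query as follows, using a fresh $Z$ each time:

- keep the extensional atoms of the body;
- for each intensional body atom $A(X)$, add $c_A(X,Z),\ Z\ge0$;
- for each head atom $A(X)$ other than the goal, add $c_A(X,Z),\ Z\le0$.

Suppose $J$ has a model without the goal. Give the hidden variables for $A(a)$ the value 1 if $A(a)$ is true and $-1$ otherwise. No rule query holds in this world.

Conversely, take a world in which no rule query holds. Declare $A(a)$ true if some $c_A(a,z)$ has $z\ge0$. Every false $A(a)$ then has some $z<0$, so a violated rule would give a match of its query. We obtain a model without the goal.

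Hence the union of the rule queries is certain exactly when $\Pi$ is true. Pad their ACs to a common form with $0\ge0$ and $0\le0$, and apply Lemma 5.2 to obtain $Q_2$. Since $\beta(0,\dots,0)$ is true, a second application turns $q$ into a query $Q_1$ with ACs $\beta$. Then $Q_2\sqsubseteq_{\mathcal V}Q_1$ if and only if $\Pi$ is contained in $q$. ∎

### 5.3. Proof of Theorem 5.1(b)

We first reduce every $\beta$ to one of three basic forms.

**Lemma 5.3.** *Suppose $\beta$ is not a closed star.*

(i) *If all its ACs are closed, some substitution makes it equivalent to $X\le Y\le X'$.*

(ii) *Otherwise, some substitution of variables and constants makes it equivalent, for $X,X'\in[0,1]$, to $X<X'$ or to $X\ne X'$.*

*Proof.* The order comparisons of $\beta$ form an acyclic digraph, with edges directed from smaller to larger variables.

(i) Suppose there is a path with two edges. Send the sources to $X$, the sinks to $X'$, and the other variables to $Y$. A maximal path extending the given one yields both $X\le Y$ and $Y\le X'$, and these imply all the other resulting ACs.

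If there is no such path, the graph is bipartite. As it is not a star, it has disjoint edges $A\le A'$ and $B\le B'$. Send $A'$ and $B$ to $Y$, the other sources to $X$, and the other sinks to $X'$.

(ii) Let $\preceq$ be the partial order generated by the digraph. Call two variables *separated* if $\beta$ has an AC $<$, $>$ or $\ne$ between them. If some separated $A,B$ are incomparable, let $J=\{A,B\}$. Otherwise choose separated $A\prec B$ whose interval $J=\{Z:A\preceq Z\preceq B\}$ is smallest.

In both cases $J$ contains no other separated pair. It is convex for $\preceq$, so it is consecutive in some linear extension. Replace the variables outside $J$ by distinct constants that increase along this extension, negative before $J$ and greater than 1 after it. Replace $B$ by $X'$ and the rest of $J$ by $X$. The result is $X\neq X'$ in the first case and $X<X'$ in the second. ∎

We reduce from the modified Post correspondence problem, which is undecidable [14]. Its input is a list of pairs $(u_i,w_i)$ of nonempty words over $\{a,b\}$. It asks whether
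$$u_1u_{i_1}\cdots u_{i_t}=w_1w_{i_1}\cdots w_{i_t}$$
for some indices $i_1,\dots,i_t$ with $t\ge0$.

**Construction of the views and of $Q_2$.** We use edge relations $e_{c,j}$, where $c\in\{a,b,\triangleright,\triangleleft\}$ and $j\in\{0,1,2\}$. Indices are computed modulo 3. For a word $x$, let $\mathit{path}_{x,j}(X,X')$ be a path of subgoals from $X$ to $X'$, with fresh inner variables, whose edges spell $x$ and have indices $j,j+1,\dots$

There is one start view, one step view for each $i,j,j'$, and one end view for each $j,j'$. All variables except $Z$ are in the heads. The bodies are:
$$\begin{aligned}
\text{start:}\quad&\mathit{path}_{\triangleright u_1,0}(O,X),\ \mathit{path}_{\triangleright w_1,0}(O,Y),\ \mathit{out}(1+|u_1|,\,1+|w_1|,\,X,Y,1)\\
\text{step:}\quad&\mathit{in}(j,j',X,Y,Z),\ \mathit{path}_{u_i,j}(X,X'),\ \mathit{path}_{w_i,j'}(Y,Y'),\\
&\mathit{out}(j+|u_i|,\,j'+|w_i|,\,X',Y',Z)\\
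\text{end:}\quad&\mathit{in}(j,j',X,Y,-1),\ \mathit{path}_{\triangleleft\triangleleft,j}(X,X'),\ \mathit{path}_{\triangleleft\triangleleft,j'}(Y,Y')
\end{aligned}$$
Closed SI ACs restrict every head variable to $[0,1]$. The contained query is
$$Q_2()\ \text{:-}\ \mathit{out}(J,J',X,Y,Z),\ \mathit{in}(J,J',X,Y,Z'),\ Z\ge0,\ Z'\le0.$$

Say that a view fact *feeds* another if its $\mathit{out}$ subgoal agrees with the other's $\mathit{in}$ subgoal on the first four arguments. Then $Q_2$ is certain exactly when a feeding sequence leads from a start fact to an end fact. Along such a sequence the last arguments run from 1 to $-1$, so two consecutive facts match $Q_2$. If there is no such sequence, set $Z=1$ in the step facts reachable from a start fact and $Z=-1$ in the others. This makes $Q_2$ false.

A feeding sequence gives two paths $p_0,p_1,\dots$ and $q_0,q_1,\dots$ with $p_0=q_0$. Their edges from $p_h$ and from $q_h$ have index $h$. They spell ${\triangleright}u{\triangleleft}{\triangleleft}$ and ${\triangleright}w{\triangleleft}{\triangleleft}$, where $u$ and $w$ are the two sides of a candidate solution. Conversely, a solution gives an *intended instance*, in which $Q_2$ is certain and both paths are the same strictly increasing sequence in $[0,1]$.

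**Construction of $Q_1$.** We define *error queries* over the edge relations. These relations are the same in all worlds of an instance. The error queries will be false on intended instances, and if all of them are false then $u=w$.

*Case (i) of Lemma 5.3.* Take the following queries, for every choice of the entries marked $*$, every $j$, and all $c\ne c'$:

1. $e_{*,*}(X,X'),\ X'\le X\le X$.
2. $e_{*,j}(X,X'),\ e_{*,j+2}(Y,Y'),\ X\le Y\le X'$.
3. $e_{*,j-1}(X,W),\ e_{c,j}(W,X'),\ e_{c',j}(Y,Y'),\ X\le Y\le X'$.

They are false on an intended instance, because its path is increasing and three consecutive edges have different indices.

Suppose they are all false on an instance with a feeding sequence. By query 1, both paths are strictly increasing. Let $L=\min(|u|,|w|)+1$. We claim that
$$p_h<q_{h+1}\quad\text{and}\quad q_h<p_{h+1}\qquad(0\le h\le L).$$
For $h=0$ this follows from $p_0=q_0$. If it holds for some $h<L$, then $q_{h+2}>p_h$. The point $q_{h+2}$ has an outgoing edge of index $h+2$, so query 2 excludes it from $[p_h,p_{h+1}]$. Hence $q_{h+2}>p_{h+1}$. The other inequality is symmetric.

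Thus $p_{h-1}<q_h<p_{h+1}$ for $1\le h\le L$. By query 3, the edges from $p_h$ and $q_h$ carry the same letter. At $h=L$ this letter is $\triangleleft$, so $u=w$.

*Case (ii) of Lemma 5.3.* Let $\theta\in\{<,\ne\}$ be given by the lemma. Take the queries:

1. $e_{*,*}(W,X),\ e_{*,*}(W,X'),\ X\,\theta\,X'$.
2. $e_{c,*}(W,X),\ e_{c',*}(W,X')$, for $c\ne c'$.

They are all false exactly when every point has at most one successor and at most one outgoing letter. This holds on intended instances. It also forces the two paths to coincide until one ends, so $u=w$.

In both cases, the ACs of each error query can be written as a substitution instance of $\beta$. For a query without ACs, use any tuple of constants satisfying $\beta$. Lemma 5.2 merges the error queries into one query $Q_1$ with ACs $\beta$. Some instance makes $Q_2$ certain and $Q_1$ not certain if and only if the correspondence problem has a solution. ∎

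## 6. When a contained rewriting exists

In this section the query and the views are unrestricted CQACs.

**Theorem 6.1.**

(a) *Deciding whether a CQAC has a productive contained rewriting using given CQAC views is coNEXPTIME-complete.*

(b) *Let $k\ge1$ bound the arity of the views. If such a rewriting exists, then one exists whose size is at most a tower of exponentials of height $O(k)$ in the input size.*

(c) *Let $b_1=4$ and $b_{j+1}=\binom{b_j}{\lfloor b_j/2\rfloor}$. For every $k\ge2$ there are a query and one view of arity $k$, with $O(k)$ symbols, for which a productive contained rewriting exists and every such rewriting has more than $b_k/k$ relational subgoals.*

The sequence begins $4,6,20,184756$, and $b_5>10^{55600}$. Since $b_{j+1}\ge 2^{b_j}/(b_j+1)$, it grows as a tower of linear height.

### 6.1. Upper bounds

By Lemma 2.1, there is no productive contained rewriting of $Q$ exactly when $Q\sqsubseteq_{\mathcal V}Q_1$ for the empty union $Q_1$. As before, we may fix the answer tuple and assume that $Q$ is Boolean. Types are now just order types, and $M$ is polynomial. The test of Theorem 4.3 therefore runs in NEXPTIME. This proves membership in (a).

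For (b), choose $N$ values in each interval of $\mathbb Q\setminus K$ and number them $1,\dots,N$ in increasing order. Let $C$ contain all facts over $K$ and these values. Suppose that $Q$ is not certain on $\mathcal V(C)$. Colour the $2k$-tuples as in the "only-if" direction of Theorem 4.3.

Next colour each $2k$-subset of $\{1,\dots,N\}$ by the list of colours of all $2k$-tuples formed from constants and from values with these numbers. There are at most doubly exponentially many lists. By the standard bounds in Ramsey's theorem [12], a tower of height $O(k)$ for $N$ guarantees a homogeneous set of any prescribed polynomial size.

Use successive blocks of this set for the successive intervals, and keep $2k$ final numbers for padding. On $K$ and the selected values, the colour of a tuple depends only on its order type. Every $B\in\mathcal B$ can be mapped into these values by a $K$-automorphism. As in Theorem 4.3 we obtain a uniform refutation, so $Q$ is certain on no instance.

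Hence, if $Q$ is certain on some instance, it is certain on $\mathcal V(C)$. Lemma 2.1 gives (b). ∎

### 6.2. Lower bounds

For (a), we use the fact that 3-colourability of a graph on $\{0,1\}^k$, with edges given by a Boolean circuit, is NEXPTIME-complete [22]. Define
$$v(\bar X)\ \text{:-}\ \mathit{val}(\bar X,Z),\ \mathit{col}(0,1),\ \mathit{col}(1,2),\ \mathit{col}(2,3),\ 0\le Z\le3.$$
Add to this view $\mathit{bit}(0)$, $\mathit{bit}(1)$ and the truth tables of the gates, as ground subgoals. The query is
$$Q()\ \text{:-}\ \mathit{val}(\bar X,Z),\ \mathit{val}(\bar X',Z'),\ \mathit{Edge}(\bar X,\bar X'),\ \mathit{col}(L,U),\ L\le Z\le U,\ L\le Z'\le U.$$
Here $\mathit{Edge}$ abbreviates subgoals stating that the inputs are bits and the circuit outputs 1.

If the graph has a proper colouring with colours $0,1,2$, give each vertex of colour $c$ the hidden value $c+\frac12$. This refutes $Q$ on every instance. Otherwise consider the instance containing all vertices. Each world places every vertex in one of three closed intervals, so the two ends of some edge share an interval. Thus $Q$ is certain. This completes (a).

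For (c), use four intervals:
$$\begin{aligned}
v(X_1,\dots,X_k)\ \text{:-}\ \ &\mathit{val}(X_1,\dots,X_k,Z),\ \mathit{col}(0,1),\dots,\mathit{col}(3,4),\\
&X_1<\dots<X_k,\ 0\le Z\le4\\
Q()\ \text{:-}\ \ &\mathit{val}(X_1,\dots,X_k,Z),\ \mathit{val}(X_2,\dots,X_{k+1},Z'),\\
&\mathit{col}(L,U),\ L\le Z\le U,\ L\le Z'\le U.
\end{aligned}$$
Call a colouring of increasing $j$-tuples *proper* if $(a_1,\dots,a_j)$ and $(a_2,\dots,a_{j+1})$ get different colours whenever $a_1<\dots<a_{j+1}$. As above, $Q$ is certain exactly when the tuples of the instance have no proper 4-colouring. By Ramsey's theorem, this is so for the increasing $k$-tuples over a large enough set.

We now apply the classical colouring of arc graphs [13]. The 1-tuples over $b_k$ values have a proper colouring with $b_k$ colours. Suppose the $j$-tuples have one with $b_{i+1}$ colours. Regard these colours as the $\lfloor b_i/2\rfloor$-subsets of a set of size $b_i$. Colour each $(j+1)$-tuple by an element that belongs to the colour of its prefix but not to the colour of its suffix. This colouring is proper and uses $b_i$ colours.

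After $k-1$ steps we have a proper 4-colouring of the $k$-tuples. So an instance with a certain answer has more than $b_k$ values, and hence more than $b_k/k$ facts. Lemma 2.1 completes the proof. ∎

## 7. Conclusions

Over the rationals, the MCR of an arbitrary CQAC can be tested for emptiness, and for containment in the MCR of any star query, without being constructed. Among fixed conjunctions of comparisons between variables that are consistent and force no equality, closed stars are exactly those that the containing query can use without losing decidability.

Several questions remain. Our test uses density, so it says nothing about integer domains. We have not treated the closed world assumption or the dependencies considered in [2]. It would also be useful to know the complexity of Theorem 4.1 when the containing query is acyclic.

## Appendix A. Proof of Theorem 3.5

The database $C$ will be a union of copies of the $B_i$. Ramsey's theorem gives the colouring property, but overlapping copies may create a match of $Q_1$. We first rearrange the copies so that their thresholds agree on overlaps. We then make every small set of values tree-like. At that point, any match of $Q_1$ can be folded into a single copy.

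We use two classical results [12].

- **Product Ramsey theorem.** Let $K'\subset\mathbb Q$ be finite, and let $F$ be a finite set of tuples of equal length over $\mathbb Q\cup\{\pm\infty\}$. There is a finite set $G$ of $K'$-automorphisms such that, for every $m$-colouring of tuples, some $g\in G$ makes the colour of $g(\bar c)$, for $\bar c\in F$, depend only on the order type of $\bar c$ over $K'$. This is the usual statement, applied to the intervals of $\mathbb Q\setminus K'$ once for each order type.
- **Hales–Jewett theorem.** A *line* over a finite alphabet $\Lambda$ is a word in $(\Lambda\cup\{*\})^H$ with at least one $*$. Its *instances* are obtained by replacing all stars by the same letter. For $H$ large enough, every $m$-colouring of $\Lambda^H$ is constant on the instances of some line.

### A.1. Systems of copies

Choose $K$-automorphisms $\gamma_i$ that map the profiles of the empty tuple in the $B_i$ to one common tuple $\bar p$.

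A *system* is a finite set of *points*, containing $K$ and covered by a finite family of *copies*. A copy $e$ of $B_i$ consists of:

- an injective map $e$ from $\mathrm{adom}(B_i)$ to the points that fixes $K$;
- a $K$-automorphism $g_e$ that maps the profile of the empty tuple in $B_i$ to $\bar p$.

We require that the *position* $\pi(e(a))=g_e(a)$ of a point be independent of the copy used to compute it. Two distinct points are *adjacent* if they lie in a common copy.

For a tuple $\bar a$ over $\mathrm{adom}(B_i)$ of length at most $r$, the *label* of $(e,\bar a)$ is $g_e(\mathrm{prof}_{B_i}(\bar a))$. When $\bar a$ has length $r$, we call $e(\bar a)$ together with this label a *labelled tuple*.

A system is *coherent* if $e(\bar a)=e'(\bar a')$ implies that the two labels are equal. It is *Ramsey* if, for every $m$-colouring of its labelled tuples, there are copies $e_1,\dots,e_s$ of $B_1,\dots,B_s$ on which the colour depends only on the type of $\bar a$.

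A *projection* $\rho$ between systems maps points to points and copies to copies. It sends a copy $e$ to a copy of the same database, with map $\rho\circ e$ and the same automorphism $g_e$. Projections are injective on each copy, and they preserve positions, labels and adjacency.

**Lemma A.1.** *There is a Ramsey system $S_0$.*

*Proof.* Let $K'$ consist of $K$ and the finite entries of $\bar p$. Let $F$ consist of the tuples $\gamma_i(\mathrm{prof}_{B_i}(\bar a))$ with $\bar a$ of length $r$. Each contains $\bar p$ in the same places, so its order type over $K'$ is determined by the type of $\bar a$.

Take $G$ from the product Ramsey theorem. For every $g\in G$ and every $i$, form a copy with $g_e=g\gamma_i$, whose map is the restriction of $g_e$. Here a label determines its tuple. A colouring of labelled tuples is therefore a colouring of labels, and the product Ramsey theorem applies. ∎

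### A.2. The partite construction

Let $S$ be a Ramsey system with labelled tuples $\alpha_1,\dots,\alpha_q$. We construct systems $T_0,\dots,T_q$, each with a projection $\rho$ that is onto the copies of $S$.

The system $T_0$ has one copy for each copy of $S$. These copies are disjoint outside $K$.

Suppose $T=T_{h-1}$ has been constructed. A *letter* is the tuple of points of a labelled tuple of $T$ that projects to $\alpha_h$. Let $\Lambda$ be the set of letters. Let $E$ be the set of points outside $K$ that occur in letters. For $u\in E$ and $x\in\Lambda$, let $x[u]$ be the unique point of $x$ with the same projection as $u$.

Take $H$ from the Hales–Jewett theorem. For a line $\ell$ and $u\in E$, define $\ell(u)\in E^H$ by
$$\ell(u)_z=\begin{cases}u&\text{if }\ell_z=*,\\ \ell_z[u]&\text{otherwise.}\end{cases}$$

To obtain $T_h$, take a *replica* $T^\ell$ of $T$, with all its copies, for each line $\ell$. Identify the constants of all replicas. Also identify $u\in E$ in $T^\ell$ with $u'\in E$ in $T^{\ell'}$ whenever $\ell(u)=\ell'(u')$.

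No two points of one replica are identified, because each line has a star. Identified points have the same projection, so $T_h$ is a system that projects to $S$.

Call the points of $T_h$ that come from $E\cup K$ *central*. Every other point lies in exactly one replica. All central points project to $K$ or to entries of $\alpha_h$, and hence into a single copy of $S$.

**Lemma A.2.**

(a) *Two points of a replica that are adjacent in $T_h$ are adjacent in that replica.*

(b) *Every $T_h$ is coherent.*

(c) *$T_q$ is Ramsey.*

*Proof.* Suppose a tuple $\bar u$ of $T^\ell$ is identified with a tuple $\bar u'$ of $T^{\ell'}$, where $\ell\ne\ell'$. There are two possibilities.

- The lines have a star in a common coordinate. Then $\bar u=\bar u'$ in $T$.
- They have no such coordinate. Let $x$ be the letter of $\ell'$ at a star of $\ell$, and let $x'$ be the letter of $\ell$ at a star of $\ell'$. For each entry outside $K$ we have $u_i=x[u'_i]$ and $u'_i=x'[u_i]$. So $\bar u$ and $\bar u'$ are selections from the letters $x$ and $x'$, with the same specification.

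Every letter lies in a copy. Applying the two possibilities to pairs of points proves (a).

For (b), different copies of $T_0$ share only tuples over $K$. Their labels are determined by $\bar p$, by Lemma 3.4(a). Now assume that $T$ is coherent, and consider equal tuples in copies from different replicas. In the first possibility, their labels agree by coherence of $T$. In the second, coherence of $T$ and Lemma 3.4(a) show that both labels are the same selection from the label of $\alpha_h$.

For (c), consider a colouring of the labelled tuples of $T_h$. Let $w\in\Lambda^H$ be the instance of a line $\ell$ at a letter $x$. By the identifications, the tuple $x$ of $T^\ell$ depends only on $w$. Give $w$ the colour of this tuple with the label of $\alpha_h$. The Hales–Jewett theorem yields a replica of $T_{h-1}$ in which all labelled tuples projecting to $\alpha_h$ have the same colour.

Apply this for $h=q,q-1,\dots,1$. We obtain a replica of $T_0$ inside $T_q$ on which the colour of a labelled tuple depends only on its projection. This defines a colouring of $S$. Choose copies by the Ramsey property of $S$, and lift them to this replica. ∎

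### A.3. The tree-like structure of small sets

Let $S_{j+1}$ be the result of applying the partite construction to $S_j$. Every $S_j$ is Ramsey, $S_1$ is coherent, and every $S_j$ with $j\ge1$ projects to $S_1$.

A *tree decomposition* of a set $A$ of points is a tree with a *bag*, a subset of $A$, at each node. Every point and every adjacent pair in $A$ must lie in a bag, and the nodes containing a given point must be connected. Every set of pairwise adjacent points of $A$ then lies in a bag. We call the decomposition *good* if each bag projects into a single copy of $S_1$.

**Lemma A.3.** *For $j\ge1$, every set of at most $j$ points of $S_j$ has a good tree decomposition.*

*Proof.* The case $j=1$ is immediate. Assume the statement for $j$. Let $T_0,\dots,T_q=S_{j+1}$ be the systems built over $S_j$. We show by induction on $h$ that every set $A$ of at most $j+1$ points of $T_h$ has a good decomposition.

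In $T_0$, take a node with bag $A\cap K$. For each copy, attach a node whose bag is the part of $A$ in that copy.

Let $h>0$. If $A$ lies in one replica, use Lemma A.2(a) and the induction on $h$. Otherwise, each set $A_\ell=A\cap T^\ell$ has at most $j$ points, so its projection to $S_j$ has a good decomposition. The preimages of these bags in $A_\ell$ form a good decomposition of $A_\ell$.

The central points of $A_\ell$ project into one copy of $S_j$, so some bag contains them all. For each $\ell$, join this bag to one new node whose bag consists of all central points of $A$. The new bag also projects into one copy. Every adjacent pair lies in some $A_\ell$, and different sets $A_\ell$ share only central points. The result is a good decomposition of $A$. ∎

### A.4. Construction of $C$

Assign distinct rationals to the points of $S_n$, fixing $K$, so that $\pi(u)<\pi(u')$ implies $u<u'$. This is possible because only the constant $c$ has position $c$, for each $c\in K$. Note that $u\le u'$ then implies $\pi(u)\le\pi(u')$.

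The map of each copy is now increasing, so it extends to a $K$-automorphism. Let $C$ be the union of the databases $e(B_i)$ over all copies. The Ramsey property of $S_n$ gives conditions 1 and 2 of Theorem 3.5. One step remains.

**Lemma A.4.** *$C$ is $Q_1$-free.*

*Proof.* Suppose $\mu$ is a match in $C$ of a disjunct of $Q_1$. By symmetry, let its star be $X\le Y_1,\dots,X\le Y_k$. Put $\tau=\pi(\mu(X))$, or $\tau=0$ if $k=0$. Let $\rho$ be the projection from $S_n$ to $S_1$.

By Lemma A.3, the set of values of $\mu$ has a good tree decomposition. Each subgoal is mapped to a fact of some copy, so the values of its variables lie in a common bag. Attach to that bag a new node for the subgoal, with these values as its bag. Root the tree at the node of the root subgoal.

For each node $w$, choose a copy $e_w$ of $S_1$ that contains the projection of its bag. At the node of a subgoal, choose the projection of a copy that contains the matched fact. Write $B_w$ for the database of $e_w$, $g_w$ for its automorphism, and $\varepsilon_w$ for $\varepsilon_{B_w}$.

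Let $U_w$ be the set of variables whose value under $\mu$ is in the bag of $w$. Define $\mu_w:U_w\to\mathrm{adom}(B_w)$ by
$$e_w(\mu_w(Z))=\rho(\mu(Z)).$$
Then $g_w(\mu_w(Z))=\pi(\mu(Z))$. At the node of a subgoal, $\mu_w$ maps this subgoal to a fact of $B_w$ and satisfies its local ACs, since copies are increasing and fix $K$.

Let $P_w$ be the piece consisting of the non-root subgoals whose nodes are in the subtree of $w$.

**Claim.** *For every node $w$, the piece $P_w$ has a match $\nu$ in $B_w$ that agrees with $\mu_w$ and satisfies*
$$\tau<g_w(\nu(Y_i)+\varepsilon_w)\qquad\text{for all }Y_i\text{ in }P_w. \tag{1}$$

We argue from the leaves upwards. At the node of a non-root subgoal, take the restriction of $\mu_w$. Inequality (1) holds because
$$\tau\le\pi(\mu(Y_i))=g_w(\mu_w(Y_i)).$$

Now let $w$ be any other node, let $w'$ be a child, and put $U=U_w\cap U_{w'}$. The claim for $w'$ gives
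$$\tau<g_{w'}\big(t_{B_{w'}}(P_{w'},\mu_{w'}|_U)\big).$$
The tuples $\mu_{w'}|_U$ and $\mu_w|_U$ have length at most $n\le r$, and they have the same image in $S_1$. Since $S_1$ is coherent, their labels are equal. Therefore
$$\tau<g_w\big(t_{B_w}(P_{w'},\mu_w|_U)\big).$$
So $P_{w'}$ has a match in $B_w$ that agrees with $\mu_w$ on $U$ and satisfies (1).

By the connectivity condition of tree decompositions, every variable of $P_{w'}$ that lies in $U_w$ lies in $U$. For the same reason, every variable shared by the pieces of two children lies in $U_w$. The matches obtained from the children therefore agree with each other and with $\mu_w$. Their union, which is empty if $w$ has no children, proves the claim.

At the root $w$, combine $\nu$ with the restriction of $\mu_w$ to the root subgoal. This maps all subgoals into $B_w$ and satisfies all local ACs. Each $Y_i$ occurs in $P_w$, because $X\le Y_i$ is remote. Since $\tau=g_w(\mu_w(X))$, inequality (1) gives
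$$\mu_w(X)<\nu(Y_i)+\varepsilon_w.$$
Both $\mu_w(X)$ and $\nu(Y_i)$ belong to $\mathrm{adom}(B_w)$, so the choice of $\varepsilon_w$ gives $\mu_w(X)\le\nu(Y_i)$. Thus $Q_1$ is true on $B_w$, which is one of $B_1,\dots,B_s$. This contradiction proves the lemma and Theorem 3.5. ∎
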